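\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Age of Information without Feedback: Sharp Limits of Nearly Uniform Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point updates $N$ users over unreliable links, with generate-at-will traffic, no feedback, and a limit on its transmission rate. A closed-form lower bound on the weighted age of information (AoI) is known, and it is attained when the ideal rates fit one splitting tree. We determine how closely it can be approached in general. For all parameters, we construct a scheduler that is within half a slot of the bound and within a factor $1+O(\mu^{3/2})$ of it, where $\mu$ is the largest ideal share of one source. The exponent $3/2$ is optimal: at full transmission rate and any fixed error probability, there are networks on which every policy loses this order. For comparable weights and error probabilities bounded away from one, the worst-case gap at full rate is therefore $\Theta(N^{-1/2})$ slots. The construction also applies to hard deadlines, that is, to pinwheel scheduling. If all deadlines are at least $d$, every instance of load at most $1-d^{-1+o(1)}$ is schedulable. This exponent is optimal and improves on the known threshold $1-O(d^{-1/2})$. The schedulers use smooth numbers to fit arbitrary rates into a few splitting trees, and the converse for the average AoI is Fourier analytic.
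\end{abstract}

\section{Introduction}

The age of information (AoI) is the time since the freshest update held by a receiver was generated \cite{Yates}. This paper studies a downlink in which an access point (AP) shares one channel among many sources and never learns which transmissions succeed.

Without feedback, the AP can only fix a sequence of transmissions. Zhu, Lo, Lin and Zhang \cite{Zhu} proved a lower bound on the weighted AoI of any such sequence under generate-at-will (GAW) traffic. It extends the square-root rule for error-free broadcast \cite{Ammar}. The bound is attained by an \emph{exact uniform scheduler} (EUS) \cite{Li21}, which serves each source periodically, at its ideal rate. The work \cite{Zhu} builds EUSs from splitting trees. This requires the ideal periods to be integers with compatible factorizations, which fails for almost all weights. Deciding whether given integer periods admit an EUS is NP-hard \cite{BBNS}.

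For general weights, cyclic schedulers under packet errors are designed in \cite{Liy}. For error-free channels, a $9/8$-approximation \cite{BBNS} and an approximation scheme \cite{KSY} are known. Guarantees relative to the lower bound improve as the largest share $\mu$ of one source decreases. Exactly periodic schedules achieve the ratio $1+O(\mu^{1/3})$ \cite{BNP,BrNP}, and the schedules of \cite{Gas} imply the ratio $1+O(\mu^{1/2})$.

The same difficulty arises under hard AoI requirements \cite{Li22}, where source $n$ must be served once in every $d_n$ slots. This is the pinwheel problem \cite{Holte}. The load $\sum_n1/d_n$ must be at most $1$, and Kawamura \cite{Kaw} proved that a load of at most $5/6$ suffices. In large networks the deadlines are typically long. If all of them are at least $d$, G\k{a}sieniec et al.\ \cite{Gas} proved that a load of $1-O(d^{-1/2})$ suffices. To our knowledge, this is the best order known.

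These results leave three questions.

(i) Does the competition for slots force a loss beyond the lower bound of \cite{Zhu}, and of what order?

(ii) Can splitting trees serve rates that have no arithmetic structure?

(iii) How much capacity must be given up to meet hard deadlines?

Our answers are compared with earlier work in Table~\ref{tab}.

(i) \textit{Lower Bound:} At full transmission rate and any fixed common error probability, we give networks with weights within a factor $4$ of each other on which every policy exceeds the bound of \cite{Zhu} by a factor $1+\Omega(\mu^{3/2})$. The result covers randomized and aperiodic policies.

(ii) \textit{Matching Scheduler:} For all weights, error probabilities and rate limits, we construct a scheduler within a factor $1+O(\mu^{3/2})$ of that bound, and within half a slot of it. The key fact is that any large set of comparable rates contains, after a very small perturbation, the leaves of a large splitting tree.

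(iii) \textit{Hard Deadlines:} Every pinwheel instance with deadlines at least $d$ and load at most $1-d^{-1+o(1)}$ is schedulable. Some instances with load $1-\Theta(1/d)$ are not.

Section~\ref{sec:model} describes the model. Section~\ref{sec:avg} treats the average AoI, and Section~\ref{sec:dead} treats deadlines. Section~\ref{sec:con} concludes. The proofs are in the appendices.

\begin{table}[t]
\centering\footnotesize
\caption{Worst-case losses at full transmission rate. $*$ marks schedules that are exactly periodic, which ours are not.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Relative excess & Load given up\\
 & of average AoI & for deadlines $\ge d$\\
\midrule
\cite{BNP,BrNP}$^*$ & $O(\mu^{1/3})$ & $O(d^{-1/3})$\\
\cite{Gas} & $O(\mu^{1/2})$ (implied) & $O(d^{-1/2})$\\
\cite{Kaw} & -- & $1/6$\\
\midrule
Achieved here & $O(\mu^{3/2})$ & $d^{-1+o(1)}$\\
Unavoidable & $\Omega(\mu^{3/2})$ & $\Omega(d^{-1})$\\
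\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Network Description}

We use the zero-feedback GAW model of \cite{Zhu}. There are $N$ sources, each with its own user. In each slot $t=0,1,\dots$, the AP either idles or sends a fresh update of one source. Let $a_{n,t}\in\{0,1\}$ indicate that source $n$ is chosen. A transmission of source $n$ fails with probability $\varepsilon_n\in[0,1)$, independently of everything else. The AoI starts from $h_{n,0}=1$ and follows
\begin{equation}
h_{n,t+1}=\begin{cases}1,&\text{if source $n$ succeeds in slot $t$},\\ h_{n,t}+1,&\text{otherwise.}\end{cases}
\end{equation}
A policy is a possibly random sequence of actions, independent of the channel outcomes. If source $n$ transmits in slots $l_{n,1}<l_{n,2}<\cdots$, its \emph{transmission intervals} are $X_{n,k}=l_{n,k}-l_{n,k-1}$, with $l_{n,0}=-1$.

\subsection{Problem Formulation}

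Fix weights $\alpha_n>0$ with sum $1$ and a rate limit $\rho\in(0,1]$. The average AoI and the transmission rate of a policy $\pi$ are
\begin{align}
J^\pi&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\alpha_n\E[h_{n,t}],\\
q^\pi&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\E[a_{n,t}].
\end{align}
Let $J^*=\inf\{J^\pi:q^\pi\le\rho\}$. Define
\begin{gather}
\kappa_n=\frac{1+\varepsilon_n}{1-\varepsilon_n},\qquad
s_n=\frac{\sqrt{\alpha_n\kappa_n}}{\sum_{n'}\sqrt{\alpha_{n'}\kappa_{n'}}},\\
\mu=\max_ns_n,\qquad L=\frac1{2\rho}\Big(\sum_n\sqrt{\alpha_n\kappa_n}\Big)^2 .
\end{gather}
Theorem~3 of \cite{Zhu} states that
\begin{equation}\label{eq:zhu}
J^*\ge L+\tfrac12 .
\end{equation}
We call $s_n$ the \emph{ideal share} of source $n$, since \eqref{eq:zhu} is attained if each source can be served with period $1/(\rho s_n)$. We shall use
\begin{equation}\label{eq:basic}
\alpha_n\kappa_n=2\rho Ls_n^2,\qquad L\ge\frac1{2\mu}.
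\end{equation}
The second relation follows by summing the first over $n$, because $\kappa_n\ge1$ and $\sum_ns_n^2\le\mu$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{Zero-Feedback Scenarios: Average AoI}\label{sec:avg}

\subsection{Lower Bound}

The bound \eqref{eq:zhu} treats the sources separately. Rounding each interval to an integer costs only a relative $O(\mu^2)$. Sharing the slots can cost more.

\begin{theorem}\label{thm:lower}
Let $N\ge4$, $\rho=1$, and $\varepsilon_n=\varepsilon$ for all $n$, and put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. There are weights with $\max_n\alpha_n\le4\min_n\alpha_n$ and $1/N\le\mu\le2/N$ such that
\begin{equation}
J^*\ge L+\tfrac12+c\,\kappa^{-2}\mu^{3/2}L .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
In these networks about $\sqrt N$ sources have distinct shares, and all the others have a common share. A nearly periodic source produces a spectral line at its own rate. The indicators of all sources and of the idle slots sum to a constant, so each line must be cancelled. The proof shows that cancelling $\sqrt N$ separated lines costs a relative $N^{-3/2}$, whether it is done by changing rates, by varying intervals, or by idling.
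\end{remark}

\subsection{Forest Schedulers}

We recall the splitting trees of \cite{Zhu}; see also \cite{BNP}. The root has \emph{modulus} $1$. A node of modulus $m$ is either a leaf or has $p$ children of modulus $mp$, for a prime $p$. The root represents all integers. If a node represents the class $a$ modulo $m$, its children represent the classes $a+jm$ modulo $mp$, for $0\le j<p$. The classes of the leaves therefore partition the integers.

We let each tree have an arbitrary real \emph{rate} $R>0$, and we give a leaf of modulus $m$ the rate $R/m$. A tree may consist of its root alone. A \emph{forest} is a finite collection of trees in which each source owns one leaf and any other leaves are idle.

Consider a forest of $K$ trees whose rates $R_1,\dots,R_K$ sum to $1$. Its \emph{forest scheduler} is defined as follows.
\begin{itemize}
\item Draw independent phases $\phi_1,\dots,\phi_K$ uniformly from $[0,1)$.
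\item Tree $k$ has a \emph{tick} at virtual time $(j+\phi_k)/R_k$ for each $j=0,1,\dots$. The tick belongs to the leaf whose class contains $j$.
\item Serve all ticks in order of virtual time, one per slot. Ties have probability zero.
\end{itemize}
Serving periodic ticks in order is a classical device \cite{Zhang,Arian}. What matters here is that the distortion depends on the number of trees, not on the number of sources.

\begin{lemma}\label{lem:merge}
Suppose that the leaf of source $n$ has rate $1/\tau_n$. Under the forest scheduler $\pi$, we have $q^\pi=\sum_n1/\tau_n$, almost surely $X_{n,k}\le\tau_n+K$ for all $n,k$, and
\begin{equation}\label{eq:merge}
J^\pi\le\frac12+\sum_n\alpha_n\Big(\frac{\kappa_n\tau_n}2+\min\Big\{\frac12,\frac K{8\tau_n}\Big\}\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:merge}.\end{proof}

\subsection{Splitting Trees for Arbitrary Rates}

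By Lemma~\ref{lem:merge}, we need few trees whose leaf rates are close to the ideal ones. Call an interval $(r,2r]$ an \emph{octave}. For $M\ge16$, let
\begin{equation}
g(M)=\exp\big(c_0\sqrt{\ln M\,\ln\ln M}\big),
\end{equation}
where $c_0$ is an absolute constant fixed in Appendix~\ref{app:tree}. The function $g$ is increasing, and $g(M)=M^{o(1)}$. The next lemma is the main step.

\begin{lemma}\label{lem:tree}
Let $M\ge16$, and let $r_1,\dots,r_\nu$ lie in one octave, with $\nu\ge Mg(M)$. There are a set $I$ of at least $M$ indices and a splitting tree whose leaves are indexed by $I$, such that leaf $i$ has rate $r_ie^{\Delta_i}$ with $0\le\Delta_i\le g(M)/\nu$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tree}.\end{proof}

\begin{remark}
Merging equal periods into a shorter one is standard \cite{BNP,BL,Gas}. Smooth moduli, that is, moduli with only small prime factors, are familiar from the study of disjoint congruences \cite{Croot}. The difficulty is that a prescribed period is not known to lie close enough to a smooth integer. We avoid this by choosing the real rate $R$ of the root at random. Whatever the rates $r_i$ are, many of the ratios $R/r_i$ then lie close to smooth integers, and merging these must complete a tree.
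\end{remark}

Applying Lemma~\ref{lem:tree} repeatedly covers all rates in an octave.

\begin{lemma}\label{lem:forest}
There is an absolute constant $K_0$ with the following property. Let $\nu\ge16$, and consider at most $\nu$ rates $r_i$ in one octave. There are $\Delta_i\in[0,1]$ and a forest without idle leaves whose leaf rates are $r_ie^{\Delta_i}$. They can be chosen to satisfy either one of the following.

(i) There are at most $g(\nu)(16+\ln\nu)$ trees, and $\sum_i\Delta_i\le g(\nu)(1+\ln\nu)$.

(ii) For a prescribed $K\ge K_0$, there are at most $C(K+\nu^{0.1})$ trees, and $\sum_i\Delta_i^2\le C/K$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:forest}.\end{proof}

The rates may occupy many octaves. We reduce their number by packing very slow sources into binary trees, in the manner of \cite{BNP,Gas}.

\begin{lemma}\label{lem:bundle}
Let $0<r_n\le\mu\le1/2$ and $\sum_nr_n\le1$. There is a forest in which source $n$ has a rate in $[r_n,(1+\mu)r_n]$, the idle leaves have total rate at most $\mu^2$, and every tree has a rate in $(\mu^3/16,\mu]$. It has at most $32\mu^{-3}$ trees.
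\end{lemma}
\begin{proof}See Appendix~\ref{app:bundle}.\end{proof}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:upper}
In the zero-feedback GAW model, for all $N$, $\{\alpha_n\}$, $\{\varepsilon_n\}$ and $\rho$, there is a forest scheduler $\pi$ with $q^\pi\le\rho$ and
\begin{equation}
J^\pi\le L+\tfrac12+\min\big\{\tfrac12,\;C\mu^{3/2}L\big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
Fix $\beta\ge4$ and $\bar\kappa\ge1$, and consider the networks with $\max_n\alpha_n\le\beta\min_n\alpha_n$ and $\kappa_n\le\bar\kappa$. They satisfy $\mu\le\sqrt{\beta\bar\kappa}/N$ and $L\le\bar\kappa N/(2\rho)$. Hence Theorem~\ref{thm:upper} gives
\[
J^*=L+\tfrac12+O(\rho^{-1}N^{-1/2}).
\]
The AoI grows linearly in $N$, yet the additive error of \eqref{eq:zhu} tends to zero. By Theorem~\ref{thm:lower} and \eqref{eq:basic}, the largest error over these networks at $\rho=1$ is $\Theta(N^{-1/2})$.
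\end{remark}

\begin{remark}
The proofs are constructive. The root rate in Lemma~\ref{lem:tree} can be found by scanning the endpoints of at most $\nu^2$ intervals, and all other steps are greedy. The forest is thus built with a number of real operations polynomial in $N$ and $\log(1/\min_ns_n)$. The constant $C$ is large and has not been optimized. For networks of moderate size, the half-slot bound is the effective part of Theorem~\ref{thm:upper}.
\end{remark}

\section{Extension to Hard Deadlines}\label{sec:dead}

Now let $\rho=1$, and give source $n$ a deadline $d_n$. A schedule \emph{meets the deadlines} if it serves every source infinitely often and $X_{n,k}\le d_n$ for all $n,k$. For integer deadlines, this guarantees
\[
\Pr(h_{n,t}>jd_n)\le\varepsilon_n^{\,j}\qquad\text{for all $t$ and all $j\ge1$}.
\]
The \emph{load} is $\sum_n1/d_n$. Let $\Lambda(d)$ be the supremum of the numbers $\lambda$ such that every instance with integer deadlines at least $d$ and load at most $\lambda$ is schedulable.

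\subsection{Limit on the Load}

The classical unschedulable instance $(2,3,d')$ extends to every $d$. We include the short argument for completeness.

\begin{proposition}\label{prop}
For every integer $d\ge2$, $\Lambda(d)\le1-\frac{d-1}{d(d+1)}$.
\end{proposition}
\begin{proof}
Give source $1$ the deadline $d$, give $d-1$ sources the deadline $d+1$, and give one extra source a deadline $d'\ge d$. Suppose that a schedule meets these deadlines. Some transmission of the extra source lies between two consecutive transmissions of source $1$, the first of them in slot $t$. The $d+1$ slots $t,\dots,t+d$ contain these three transmissions and one for each of the other $d-1$ sources. This is impossible. As $d'\to\infty$, the load tends to the stated value.
\end{proof}

\subsection{Schedulability Guarantee}

\begin{theorem}\label{thm:pin}
Let $d\ge16$ be an integer, and let $d_1,\dots,d_N\ge d$ be real. If
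\begin{equation}\label{eq:pin}
\sum_n\frac1{d_n}\le1-\frac{\exp\big(C\sqrt{\ln d\,\ln\ln d}\big)}d,
\end{equation}
then some cyclic schedule meets the deadlines. Consequently,
\[
1-\Lambda(d)=d^{-1+o(1)}\qquad\text{as }d\to\infty.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:pin}.\end{proof}

\begin{remark}
Rounding all periods in an octave to $K$ fixed values costs a load of order $1/K$, and keeping $K$ classes apart costs a load of order $K/d$. Their balance gives the order $d^{-1/2}$ of \cite{Gas}. Lemma~\ref{lem:tree} removes this trade-off, because one tree carries many different periods.
\end{remark}

\begin{remark}
Over error-free channels, minimizing $\sup_{n,t}\alpha_nh_{n,t}$ is the bamboo garden trimming problem, and its value is at least $1$. Let $\alpha=\max_n\alpha_n$. Applying Theorem~\ref{thm:pin} with $d=\lfloor1/\alpha\rfloor$ and $d_n$ proportional to $1/\alpha_n$ gives the value $1+\alpha^{1-o(1)}$ as $\alpha\to0$. The guarantee in \cite{Gas} is $1+O(\sqrt\alpha)$.
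\end{remark}

\section{Conclusions}\label{sec:con}

Splitting trees serve arbitrary rates once several trees with real root rates are combined. For zero feedback and GAW traffic, the resulting schedulers approach the lower bound of \cite{Zhu} with a relative error $O(\mu^{3/2})$. At full transmission rate, no policy achieves a better order in the worst case. For hard deadlines, the same schedulers give the optimal exponent of the load that must be left unused. It remains open whether the subpolynomial factor in \eqref{eq:pin} can be replaced by a constant. We also make no claim that the exponent $3/2$ is optimal for a fixed $\rho<1$.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $B=\lfloor\sqrt N\rfloor\ge2$, and define
\[
s_n=\frac1P\Big(\frac54+\frac n{2B}\Big)\quad(n\le B),\qquad s_n=\frac1P\quad(n>B),
\]
where $P\in[N,2N]$ makes the sum equal to $1$. Take $\alpha_n$ proportional to $s_n^2$. Then the $s_n$ are the ideal shares, the weights differ by a factor at most $49/16$, and $1/N\le\mu\le2/N$. Put $\tau_n=1/s_n\in[4P/7,P]$.

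Fix a horizon $T$ and any deterministic sequence of actions. In this appendix, $O(1)$ may depend on $N$ and $\varepsilon$, but not on $T$ or on the actions. Let source $n$ transmit $U_n$ times before slot $T$, and set $l_{n,U_n+1}=T-1$. The intervals $X_{n,1},\dots,X_{n,U_n+1}$ then sum to $T$. Let $z_n$ be the vector with entries $z_{n,k}=X_{n,k}-\tau_n$, and define
\[
\mathcal E_n=1+\frac{\|z_n\|^2}{P^2},\qquad
\mathcal E=\Big(T-\sum_nU_n\Big)+\sum_n\mathcal E_n .
\]

\emph{Step 1: The excess AoI controls $\mathcal E$.}
Fix a source and drop its index. Let $y_0=0$ and $y_k=\varepsilon y_{k-1}+X_k$. For $l_{k-1}<t\le l_k$ we have $\E[h_t]=\varepsilon y_{k-1}+t-l_{k-1}$. Summing gives
\begin{align*}
2\sum_{t<T}\E[h_t]&=T+(1-\varepsilon^2)\sum_{k\le U}y_k^2+y_{U+1}^2,\\
T&=(1-\varepsilon)\sum_{k\le U}y_k+y_{U+1}.
\end{align*}
Put $v_0=0$, $v_k=y_k-\tau/(1-\varepsilon)$ for $1\le k\le U$, and $v_{U+1}=y_{U+1}-\kappa\tau$. Completing squares gives
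\[
2\sum_{t<T}\E[h_t]\ge T+2\kappa\tau T-\kappa\tau^2U+(1-\varepsilon^2)\|v\|^2-\kappa^2\tau^2.
\]
We have $z_k=v_k-\varepsilon v_{k-1}$, up to $O(1)$ terms at $k=1$ and $k=U+1$. Hence $\|z\|^2\le2(1+\varepsilon)^2\|v\|^2+O(1)$, that is, $(1-\varepsilon^2)\|v\|^2\ge\|z\|^2/(2\kappa)-O(1)$.

Multiply the last display by $\alpha_n/2=Ls_n^2/\kappa$ and sum over $n$. Since $s_n\ge1/P$ and $\kappa\ge1$, we obtain
\begin{equation}\label{eq:excess}
\sum_{t<T}\sum_n\alpha_n\E[h_{n,t}]\ge\big(L+\tfrac12\big)T+\frac{L\mathcal E}{2\kappa^2}-O(1).
\end{equation}

\emph{Step 2: Spectrum of one source.}
Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$ and $\|F\|_I^2=\int_I|F(f)|^2df$. We use the mean value theorem of Montgomery and Vaughan \cite{MV}. If finitely many real numbers $t_k$ are pairwise at least $\gamma$ apart and $I$ is an interval, then
\begin{equation}\label{eq:MV}
\Big\|\sum_kb_k\mathrm e(ft_k)\Big\|_I^2=\Big(|I|+\frac\theta\gamma\Big)\sum_k|b_k|^2
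\end{equation}
for some $\theta\in[-1,1]$.

Call transmission $k$ of source $n$ \emph{regular} if $2\le k\le U_n$ and $|z_{n,k}|\le\tau_n/4$. Let $\mathcal R_n$ be the set of regular indices. Source $n$ has at most $1+16\|z_n\|^2/\tau_n^2\le49\mathcal E_n$ irregular transmissions. Define
\[
F_n(f)=\sum_{k\in\mathcal R_n}\mathrm e(fl_{n,k}),\quad G_n(f)=\big(1-\mathrm e(f\tau_n)\big)F_n(f).
\]
Since $l_{n,k}-z_{n,k}=l_{n,k-1}+\tau_n$,
\begin{align}
G_n(f)={}&\sum_{k\in\mathcal R_n}\mathrm e(fl_{n,k})\big(1-\mathrm e(-fz_{n,k})\big)\notag\\
&+\mathrm e(f\tau_n)\sum_{k\in\mathcal R_n}\big(\mathrm e(fl_{n,k-1})-\mathrm e(fl_{n,k})\big).\label{eq:G}
\end{align}
Each of the sets $\{l_{n,k}:k\in\mathcal R_n\}$ and $\{l_{n,k-1}:k\in\mathcal R_n\}$ is $(3\tau_n/4)$-separated. On $W=[0,4/P]$, the factor in \eqref{eq:MV} for either set is therefore at most $A=7/P$.

In the first sum of \eqref{eq:G}, expand $1-\mathrm e(-fz_{n,k})$ in powers of $fz_{n,k}$ and apply \eqref{eq:MV} to each power. As $|z_{n,k}|\le P/4$, the norm of this sum on $W$ is at most
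\[
\sqrt A\,\|z_n\|\sum_{j\ge1}\frac{(8\pi/P)^j(P/4)^{j-1}}{j!}\le C\sqrt{A\mathcal E_n}.
\]
The second sum telescopes over each run of consecutive regular indices, leaving one positive and one negative term. Each run follows an irregular transmission, so there are at most $49\mathcal E_n$ runs. Applying \eqref{eq:MV} to the positive and negative terms separately, we conclude that
\begin{equation}\label{eq:Gn}
\|G_n\|_W^2\le C\mathcal E_n/P .
\end{equation}

Let $F_0=\sum_{n>B}F_n$. All these sources have $\tau_n=P$, so we may sum \eqref{eq:G} over them before estimating. Different sources use different slots. The same argument therefore applies with $\gamma=1$ and $A=2$, and gives
\begin{equation}\label{eq:G0}
\big\|\big(1-\mathrm e(fP)\big)F_0\big\|_W^2\le C\mathcal E .
\end{equation}

\emph{Step 3: Each source $n\le B$ has a spectral line.}
An interval with $|z_{n,k}|\le\tau_n/4$ has length at most $5\tau_n/4$, and there are at most $|\mathcal R_n|+2$ such intervals. Any other interval has length at most $20z_{n,k}^2/\tau_n$. The lengths sum to $T$, so
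\[
|\mathcal R_n|\ge\frac{4T}{5P}-C\mathcal E_n .
\]
On $W_n=[s_n/4,7s_n/4]\subset W$, the lower estimate in \eqref{eq:MV} gives
\[
\|F_n\|_{W_n}^2\ge\Big(\frac3{2\tau_n}-\frac4{3\tau_n}\Big)|\mathcal R_n|\ge\frac{|\mathcal R_n|}{6P}.
\]
Define the disjoint intervals
\[
I_n=\Big[s_n-\frac1{4BP},\;s_n+\frac1{4BP}\Big),\qquad n\le B.
\]
Recall that $|1-\mathrm e(x)|\ge4\operatorname{dist}(x,\mathbb Z)$. On $W_n\setminus I_n$, the number $f\tau_n$ is at least $1/(7B)$ from every integer, so $|F_n|\le2B|G_n|$ there. By \eqref{eq:Gn} and $B^2\le P$,
\begin{equation}\label{eq:line}
\sum_{n\le B}\|F_n\|_{I_n}^2\ge\frac{2BT}{15P^2}-C\mathcal E .
\end{equation}

\emph{Step 4: The lines must be cancelled.}
Let $F_*$ be the sum of $\mathrm e(ft)$ over the idle slots and the slots of irregular transmissions. Every slot is counted once in
\begin{equation}\label{eq:all}
\sum_{t<T}\mathrm e(ft)=F_*(f)+F_0(f)+\sum_{n=1}^BF_n(f).
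\end{equation}
Let $I=\bigcup_nI_n\subset[5/(4P),15/(8P)]$. On $I$, the left side of \eqref{eq:all} is $O(1)$. By \eqref{eq:MV} with $\gamma=1$, $\|F_*\|_I^2\le C\mathcal E$. Also $|1-\mathrm e(fP)|\ge1/2$ on $I$, so \eqref{eq:G0} gives $\|F_0\|_I^2\le C\mathcal E$.

Now let $f\in I_n$, and let $n'\le B$ with $n'\ne n$. Then $f\tau_{n'}\in[5/7,3/2]$ and $|f\tau_{n'}-1|\ge|n-n'|/(7B)$. Hence $|F_{n'}(f)|\le2B|G_{n'}(f)|/|n-n'|$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{1\le n'\le B,\;n'\ne n}F_{n'}(f)\Big|^2\le CB^2\sum_{n'=1}^B|G_{n'}(f)|^2 .
\]
By \eqref{eq:Gn}, the right side has integral at most $CB^2\mathcal E/P\le C\mathcal E$ over $I$. Solving \eqref{eq:all} for $F_n$ on each $I_n$ now gives
\[
\sum_{n\le B}\|F_n\|_{I_n}^2\le C\mathcal E+O(1).
\]
Comparing with \eqref{eq:line}, we get
\[
\mathcal E\ge cBT/P^2-O(1)\ge c\mu^{3/2}T-O(1).
\]
Insert this in \eqref{eq:excess}. The resulting bound is uniform over action sequences, so it also holds for randomized policies. Dividing by $T$ and letting $T\to\infty$ proves the theorem.

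\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}

Consider a half-open window of length $x$ in nonnegative virtual time. Tree $k$ has $\lfloor xR_k\rfloor$ or $\lceil xR_k\rceil$ ticks in it. The total number of ticks is thus within $K$ of $x$. The ticks of source $n$ are $\tau_n$ apart, and the first lies in $[0,\tau_n)$. This proves $X_{n,k}\le\tau_n+K$. It also shows that source $n$ transmits $T/\tau_n+O(1)$ times in the first $T$ slots, which gives $q^\pi$.

Let $Z=l_{n,i+j}-l_{n,i}$. This is the number of ticks in a window of length $j\tau_n$ that starts at a tick of source $n$. The window is a whole number of periods of the tree containing $n$, so that tree contributes exactly $j\tau_n$ times its rate. Condition on the phase of that tree. The other trees contribute independent counts. The count of tree $k$ has mean $j\tau_nR_k$ and takes at most two adjacent values, so its variance is at most $\min\{1/4,j\tau_nR_k\}$. Therefore
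\[
\E[Z]=j\tau_n,\qquad\operatorname{Var}(Z)\le V_j:=\min\{K/4,\;j\tau_n\}.
\]
Transmissions $i$ and $i+j$ are consecutive successes with probability $(1-\varepsilon_n)^2\varepsilon_n^{j-1}$, independently of the phases. In that case the AoI summed between them is $Z(Z+1)/2$. The AoI summed up to the first success has finite mean. The average AoI of source $n$ is thus at most
\[
\frac{(1-\varepsilon_n)^2}{2\tau_n}\sum_{j\ge1}\varepsilon_n^{j-1}\big(j^2\tau_n^2+j\tau_n+V_j\big).
\]
The identities $\sum_jj\varepsilon^{j-1}=(1-\varepsilon)^{-2}$ and $\sum_jj^2\varepsilon^{j-1}=(1+\varepsilon)(1-\varepsilon)^{-3}$ now give \eqref{eq:merge}.

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\emph{Step 1: A supply of smooth moduli.}
Let
\[
\ell=\Big\lceil\sqrt{\ln M/\ln\ln M}\,\Big\rceil,\qquad k=\lceil2\ell M^{1/\ell}\rceil .
\]
Let $y$ be the $k$th prime, and put $Y=y^\ell$. There are at least $k^\ell/\ell!\ge(k/\ell)^\ell\ge2M$ distinct products of $\ell$ primes not exceeding $y$, with repetitions allowed. Let $\mathcal M$ consist of those products that are at least $M$. Then
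\[
\mathcal M\subset[M,Y],\qquad|\mathcal M|\ge M .
\]
Chebyshev's estimate gives $y\le Ck\ln k$, and hence $Y/M\le(C\ell\ln k)^\ell$. Both $\ln y$ and $\ln(Y/M)$ are therefore $O(\sqrt{\ln M\ln\ln M})$. We fix $c_0$ so that, for all $M\ge16$,
\[
g(M)\ge y\,(Y/M)^2\ln^2(6Y).
\]
Set
\[
\Delta=\frac{yY\ln^2(6Y)}{M\nu}.
\]
Then $\Delta\le g(M)/\nu$. The assumption $\nu\ge Mg(M)$ also gives $\Delta\le1/Y$.

\emph{Step 2: A random root rate.}
Let the octave be $(r,2r]$. Choose $\ln R$ uniformly from $[\ln r,\ln(6Yr)]$. Give index $i$ the \emph{label} $m\in\mathcal M$ if
\begin{equation}\label{eq:label}
\ln(mr_i)\le\ln R<\ln(mr_i)+\Delta .
\end{equation}
The logarithms of distinct integers in $[1,Y]$ differ by at least $1/Y$, so an index receives at most one label $m_i$. Each interval in \eqref{eq:label} lies within the range of $\ln R$. Thus
\[
\E\Big[\sum_{i\text{ labeled}}\frac1{m_i}\Big]=\frac{\nu\Delta}{\ln(6Y)}\sum_{m\in\mathcal M}\frac1m\ge y\ln(6Y).
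\]
Fix a value of $R$ for which the sum is at least $y\ln(6Y)$.

\emph{Step 3: Merging.}
Start with one node for each labeled index. For $m>1$, let $p(m)$ be the largest prime factor of $m$. Whenever $p(m)$ parentless nodes have the label $m$, give them a common parent with label $m/p(m)$. This reduces the number of parentless nodes and preserves the sum of their reciprocal labels. All labels remain at most $Y$, and their prime factors remain at most $y$.

When no merge is possible, each label $m>1$ occurs on fewer than $y$ parentless nodes. If no node had label $1$, the reciprocal sum would be at most $y\sum_{m=2}^Y1/m\le y\ln Y$. This contradicts the choice of $R$. So some node has label $1$.

This node and its descendants form a splitting tree whose moduli are the labels. Let $I$ index its leaves. Since $\sum_{i\in I}1/m_i=1$ and $m_i\ge M$, we have $|I|\ge M$. Give the tree the rate $R$. By \eqref{eq:label}, leaf $i$ has rate $R/m_i\in[r_i,r_ie^\Delta)$.

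\section{Proof of Lemma~\ref{lem:forest}}\label{app:forest}

We repeatedly apply Lemma~\ref{lem:tree} to the remaining rates and remove the leaves of the tree obtained. Let $u$ be the number of rates remaining before a step. When we stop, each remaining rate becomes a one-node tree with $\Delta_i=0$. In every step, $\Delta_i\le g(M)/u\le1/M\le1$.

(i) Continue while $u\ge16g(\nu)$, using $M=u/g(\nu)$. Then $16\le M\le\nu$ and $Mg(M)\le u$. Each step removes at least a fraction $1/g(\nu)$ of the remaining rates. There are thus at most $g(\nu)\ln\nu$ steps, and fewer than $16g(\nu)$ rates remain. A rate removed in a step has $\Delta_i\le g(\nu)/u$. Charge the rates removed in that step to the integers $u,u-1,\dots$. No integer is charged twice, so $\sum_i\Delta_i\le g(\nu)(1+\ln\nu)$.

(ii) Continue while $u>K$, using
\[
M=\min\{16(u/K)^2,\;u^{0.9}\}.
\]
Since $g(M)\le CM^{0.1}$, we have $M\ge16$ and $Mg(M)\le Cu^{0.99}\le u$, provided that $K_0$ is large enough.

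Consider the steps that begin with $2^jK<u\le2^{j+1}K$. Each removes at least $\min\{4^j,(2^jK)^{0.9}\}$ rates, so their number is at most $1+2^{-j}K+(2^jK)^{0.1}$. Summing over the $j\ge0$ with $2^jK<\nu$, and adding at most $K$ one-node trees, gives at most $C(K+\nu^{0.1})$ trees.

The same steps remove at most $2^{j+1}K$ rates, each with $\Delta_i\le C2^{0.2j}/(2^jK)$. Hence
\[
\sum_i\Delta_i^2\le\frac CK\sum_{j\ge0}2^{-0.6j}\le\frac CK .
\]

\section{Proof of Lemma~\ref{lem:bundle}}\label{app:bundle}

Let $A=\lceil1/\mu\rceil\le2/\mu$. Each source with $r_n>A^{-3}$ forms a one-node tree of rate $r_n$. Round every other rate up to the nearest number of the form
\[
2^{-k}R_a,\qquad R_a=\frac a{2A^4},\quad a\in\{A+1,\dots,2A\},\ k\ge0 .
\]
This increases it by a factor at most $1+1/A\le1+\mu$.

For each $a$, put the corresponding sizes $2^{-k}$ into bins of capacity $1$, in decreasing order of size. Every bin except possibly the last is filled exactly. Complete the last bin with idle items whose sizes are powers of $1/2$. By Kraft's theorem, the items in a full bin are the leaves of a binary splitting tree. Give that tree the rate $R_a\in(\mu^3/16,\mu]$.

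The idle leaves have total rate at most $A\cdot A^{-3}\le\mu^2$. The total rate of the forest is at most $1+\mu+\mu^2\le2$, so it has at most $32\mu^{-3}$ trees.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

First give each source a one-node tree of rate $\rho s_n$, and add an idle tree of rate $1-\rho$ if $\rho<1$. By \eqref{eq:basic} and Lemma~\ref{lem:merge}, this scheduler has $q^\pi=\rho$ and $J^\pi\le L+1$. This proves the half-slot bound. Since $L\ge1/2$, it also proves the other bound when $\mu$ exceeds any fixed positive constant. We may therefore assume that $\mu$ is small.

Apply Lemma~\ref{lem:bundle} to the shares $s_n$, and call the resulting trees \emph{bundles}. Their rates lie in the octaves $(2^{-j-1}\mu,2^{-j}\mu]$ with $1\le2^j<16\mu^{-2}$. Apply Lemma~\ref{lem:forest}(ii) to the bundle rates in octave $j$, with $\nu=32\mu^{-3}$ and parameter
\[
K_j=\mu^{-1/2}2^{-j/8}\ge\mu^{-1/4}/\sqrt2 .
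\]
For small $\mu$, this parameter is above the constant required there. Replace each leaf by its bundle, rescaled to the rate of that leaf.

The result is a forest for the original sources. Its number of trees is at most
\[
C\sum_j\big(K_j+\mu^{-0.3}\big)\le C\mu^{-1/2}.
\]
Source $n$ has rate $s_ne^{\delta_n}$, where $0\le\delta_n\le\mu+\Delta\le2$ and $\Delta$ is the perturbation of its bundle. The shares in a bundle sum to at most its rate, so
\begin{equation}\label{eq:sq}
\sum_ns_n\delta_n^2\le2\mu^2+2\sum_j2^{-j}\mu\frac C{K_j}\le C\mu^{3/2}.
\end{equation}
The total rate $Z$ of the forest satisfies $1\le Z\le\sum_ns_ne^{\delta_n}+e\mu^2$.

Multiply all rates by $\rho/Z$, and add an idle tree of rate $1-\rho$ if $\rho<1$. The scheduler of this forest has $q^\pi\le\rho$ and $\tau_n=Ze^{-\delta_n}/(\rho s_n)$. By \eqref{eq:basic} and \eqref{eq:sq},
\begin{align*}
\sum_n\frac{\alpha_n\kappa_n\tau_n}2&=LZ\sum_ns_ne^{-\delta_n}\\
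&\le L\Big(\sum_{n,n'}s_ns_{n'}\cosh(\delta_n-\delta_{n'})+e\mu^2\Big)\\
&\le L\big(1+C\mu^{3/2}\big).
\end{align*}
The last step uses $\cosh x\le1+x^2$ for $|x|\le2$. Finally, $1/\tau_n\le e^2\mu$, so the remaining term in \eqref{eq:merge} is at most $C\mu^{1/2}$. By \eqref{eq:basic}, this is at most $C\mu^{3/2}L$. The better of the two schedulers satisfies the theorem.

\section{Proof of Theorem~\ref{thm:pin}}\label{app:pin}

Let $\lambda\le1$ be the load. Apply Lemma~\ref{lem:bundle} with $r_n=1/d_n$ and $\mu=1/d$. There are at most $\nu=32d^3$ bundles, and their rates lie in at most $5+2\log_2d$ octaves. Apply Lemma~\ref{lem:forest}(i) in each octave, and replace each leaf by its rescaled bundle. Put
\[
H=(5+2\log_2d)\,g(\nu)(16+\ln\nu).
\]
The resulting forest has at most $H$ trees, the bundle perturbations sum to at most $H$, and source $n$ has a rate of at least $1/d_n$.

Each bundle had rate at most $1/d$, and $e^\Delta-1\le2\Delta$ on $[0,1]$. The total rate of the forest therefore satisfies
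\[
Z\le\Big(1+\frac1d\Big)\lambda+\frac1{d^2}+\frac{2H}d\le\lambda+\frac{2+2H}d .
\]
Divide all rates by $Z$, so that $\tau_n\le Zd_n$. By Lemma~\ref{lem:merge}, almost every choice of phases gives
\[
X_{n,k}\le Zd_n+H\le d_n\Big(\lambda+\frac{2+3H}d\Big).
\]
Since $2+3H\le\exp(C\sqrt{\ln d\ln\ln d})$, condition \eqref{eq:pin} makes the right side at most $d_n$.

In this schedule, the vector of times since each source last transmitted takes finitely many values. Repeating the segment between two equal values gives a cyclic schedule that meets the deadlines. Together with Proposition~\ref{prop}, this proves $1-\Lambda(d)=d^{-1+o(1)}$.

\end{document}
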